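# Dual Focal Loss for Classification: A Linear Risk Bound without Ties and the Exact Cost of Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual focal loss weights the cross-entropy by the gap between the score of the true class and the next lower score. Its main guarantee, stated by Tao, Dong and Xu (2023), is that it is classification-calibrated for every focusing parameter $\gamma>0$. We show that the validity of this guarantee depends on tied scores, and we replace it by two quantitative theorems. For classifiers without ties, the excess classification risk is at most a constant times the excess dual focal risk. This is stronger than classification calibration, and the focal loss admits no such bound. When ties are allowed, the guarantee is false for every $\gamma>0$. We determine the exact worst-case excess classification risk $\delta(\gamma)$ of a risk minimizer and prove that it does not depend on the number of classes. The same number is the sharp posterior margin above which a linear bound holds again.

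## 1. Introduction

A deep classifier is expected to predict the right label and to report a confidence that can be trusted. Training with the focal loss (FL) of Lin et al. (2017) often improves the confidence scores (Mukhoti et al., 2020). It does so without changing the optimal decision, since FL is classification-calibrated (Charoenphakdee et al., 2021).

Tao et al. (2023) proposed the dual focal loss (DFL) to reduce the under-confidence of FL. Their Theorem 1 asserts that DFL is classification-calibrated and strictly order-preserving for every $\gamma>0$. The statement gives no rate, and its proof treats the classes separately. However, DFL couples each class to its neighbor in the ranking, and it jumps when two scores meet. Both effects change the risk minimizer. For example, take $\gamma=5$, the best value in their CIFAR-10 study, and the posterior $(0.9,0.1)$. We show that the unique minimizer is $(1/2,1/2)$.

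This paper analyzes the coupled risk directly and makes three contributions. **(1)** For tie-free classifiers, we strengthen classification calibration to a linear excess risk bound, for all $\gamma>0$ and any number of classes. **(2)** For unrestricted classifiers, we disprove classification calibration and find the exact worst-case error $\delta(\gamma)$. **(3)** We prove a matching excess risk bound whose constants do not depend on the number of classes.

## 2. Related Work

Three lines of work are relevant. The first studies the minimizers of FL. Charoenphakdee et al. (2021) proved that they preserve order and determine the posterior, and the argument of Tao et al. (2023) follows theirs. Komisarenko and Kull (2024) showed that FL is convex and decomposed it into a proper loss and a bijection. Bao and Charoenphakdee (2025) gave a general sufficient condition for such decompositions, and Shah et al. (2026) studied the associated entropy.

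The second line concerns DFL itself. The closest result is Theorem 1 of Tao et al. (2023). Zhou et al. (2025, Appendix C.3) noticed that the released implementation is discontinuous at ties. We know of no earlier work that derives the consequences for risk minimizers or proves an excess risk bound for DFL.

The third line studies how surrogate risk controls classification risk (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007). Consistent polyhedral losses have linear bounds, whereas broad classes of smooth losses have only square-root bounds (Frongillo and Waggoner, 2021; Mao et al., 2024). Cao et al. (2025) and Mohri and Zhong (2026) designed smooth losses with linear bounds. For binary margin losses, it follows from Bartlett et al. (2006) that a linear bound holds when the zero score is suboptimal even at posterior $1/2$. Our first theorem establishes a multiclass form of this mechanism for DFL.

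## 3. Methodology

### 3.1 Problem Formulation

There are $K\ge2$ classes, and $\eta(X)$ is the class posterior of the input $X$. A classifier is a measurable map $q$ into the probability simplex. It predicts a label $\hat y\in\arg\max_i q_i$, with any measurable rule for ties. Its excess classification risk is

$$\mathcal E_{01}(q)=\mathbb E[\Delta],\qquad \Delta=\max_i\eta_i-\eta_{\hat y}.$$

A loss is *classification-calibrated* if, for each $\eta$, the conditional risk of predictions with $\Delta>0$ is bounded away from its infimum. Tao et al. call a loss *strictly order-preserving* if its minimizers satisfy $q_a<q_b\Rightarrow\eta_a<\eta_b$.

### 3.2 Dual Focal Loss with and without Ties

Fix $\gamma>0$. For $0\le w\le v\le1$, put

$$F(v,w)=(1-v+w)^\gamma\log(1/v),\qquad F(0,0)=\infty .$$

This function decreases in $v$ and increases in $w$. The DFL of label $i$ is

$$\ell_i(q)=F(q_i,d_i),\qquad d_i=\max\{q_j:q_j<q_i\}.$$

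The original definition leaves the empty maximum unspecified. We set it to $0$, so the lowest class receives the focal weight. This agrees with what Zhou et al. (2025) report for that class in the released code.

**Blocks.** A *block* is a maximal set of classes with the same score, called its *level*. The *gap* of class $i$ is $q_i-d_i$. A prediction is *tie-free* if its coordinates are distinct.

**Ranked predictions.** A *ranked prediction* consists of levels $v_1\ge\dots\ge v_K\ge v_{K+1}=0$ summing to one, and a bijection between classes and positions. It predicts the class in position 1, and position $i$ incurs loss $F(v_i,v_{i+1})$. Ranked predictions are the limits of tie-free ones. They also describe DFL when ties are broken before the dual score is selected.

Throughout, $L=\log2$, $h(v)=v\log(1/v)$, and $0\cdot\infty=0$.

## 4. Theoretical Evidence

We first set up the conditional risk. We then treat tie-free classifiers, and finally unrestricted ones. The proofs are in the appendix.

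### 4.1 Instance-wise Conditional Risk

Let $R(q,\eta)=\sum_i\eta_i\ell_i(q)$. Let $H(\eta)$ be its infimum over all predictions and $H^\circ(\eta)$ its infimum over tie-free predictions. The corresponding excess risks are

$$\mathcal E(q)=\mathbb E[R(q,\eta)-H(\eta)],\qquad \mathcal E^\circ(q)=\mathbb E[R(q,\eta)-H^\circ(\eta)].$$

The stationarity equation of Tao et al. differentiates only the $i$-th summand with respect to $q_i$. But $q_i$ also appears as the dual score of the class above it. Moreover, stationarity cannot detect minima at ties, where $R$ is discontinuous. We instead compare each minimizer with explicit competitors.

### 4.2 Tie-free Scores

**Theorem 1.** *For every $\gamma>0$ and $K\ge2$ there is $C_{\gamma,K}<\infty$ such that, for every distribution and every tie-free classifier,*

$$\mathcal E_{01}(q)\le C_{\gamma,K}\,\mathcal E^\circ(q).$$

*The same bound holds for classifiers that output ranked predictions.*

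Applied to a single input, Theorem 1 gives classification calibration on tie-free predictions. FL has no linear bound. At a binary posterior with margin $t$, its convex conditional risk has slope $O(t)$ and positive curvature at $(1/2,1/2)$. A prediction just on the wrong side therefore has $\Delta=t$ and excess focal risk $O(t^2)$.

The difficulty in Theorem 1 is that a lower class with a large gap can have a smaller loss than the top class. The following lemma excludes this at a minimizer.

**Lemma 1.** *If a ranked prediction minimizes the conditional risk among ranked predictions, then position 1 has strictly smaller loss than every other position.*

In particular $v_1>v_2$, even for uniform $\eta$. Ranked minimizers are therefore not strictly order-preserving in the sense of Section 3.1.

### 4.3 Tied Scores

For $0<\lambda<1$, define

$$A(\lambda)=L-(2-2\lambda)^\gamma\log\frac2{1+\lambda},\qquad B(\lambda)=(1+\lambda)^\gamma\log\frac2{1-\lambda}-L.$$

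Moving from $(\frac12,\frac12)$ to $(\frac{1+\lambda}2,\frac{1-\lambda}2)$ changes the two losses by $-2^{-\gamma}A$ and $2^{-\gamma}B$. Set

$$\rho=\min_{\lambda:A(\lambda)>0}\frac{B(\lambda)}{A(\lambda)},\qquad \delta=\delta(\gamma)=\frac{\rho-1}{\rho+1}.$$

**Theorem 2.** *For every $\gamma>0$ we have $0<\delta<1$, and there is $C_\gamma<\infty$ such that the following hold for every $K\ge2$.*

*(a) For every distribution and classifier,*

$$\mathcal E_{01}(q)\le\delta+C_\gamma\,\mathcal E(q).$$

*(b) If the two largest posterior probabilities differ by at least $\mu>\delta$ almost surely, then*

$$\mathcal E_{01}(q)\le\frac{C_\gamma\,\mu}{\mu-\delta}\,\mathcal E(q).$$

*(c) For $\eta=(\frac{1+t}2,\frac{1-t}2,0,\dots,0)$ with $|t|\le\delta$, the vector $(\frac12,\frac12,0,\dots,0)$ minimizes $R$, uniquely if $|t|<\delta$. Hence DFL is not classification-calibrated. The number $\delta$ cannot be lowered in (a) or (b), even if the argmax is replaced by another map from scores to labels.*

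The proof uses three lemmas. The first estimates $\delta$. For instance, it gives $\delta(5)>0.85$, which yields the example in the introduction.

**Lemma 2.** *The minimum defining $\rho$ is attained at a unique $\lambda^*$, and:*

1. *If $\lambda^*\le1/2$ then $\gamma<1.1$. If $\lambda^*>1/2$ then $\gamma>1$.*
2. *If $\gamma\le1$ then $\rho\ge(1+L\sqrt\gamma)^2$.*
3. *If $\gamma\ge1$ then $\rho\ge1.7\,(3/2)^\gamma$.*

*Moreover, $\delta\sim L\sqrt\gamma$ as $\gamma\to0$, and $1-\delta=\Theta((2/3)^\gamma)$ as $\gamma\to\infty$.*

The second shows that minimizers never reverse the order of two classes.

**Lemma 3.** *The following hold.*

1. *For every $q$ there is a prediction with no larger losses under which all top classes of $q$ have the least loss.*
2. *Minimizers of $R(\cdot,\eta)$ exist. Each has the same support as $\eta$, has losses strictly increasing from the top block downward, and satisfies $q_a<q_b\Rightarrow\eta_a\le\eta_b$.*
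3. *There is $D>0$, depending only on $\gamma$, with this property. If $\max_i\eta_i\ge\delta$, then at any minimizer each loss outside the top block exceeds the top loss by at least $D$.*

The third is the main step. It shows that additional classes cannot make a tie more costly than in the binary case.

**Lemma 4.** *For every $K$ and $\eta$, any two classes $a,b$ in the top block of a minimizer satisfy $|\eta_a-\eta_b|\le\delta$.*

## 5. Conclusion

DFL has a linear excess risk bound when ties are excluded or broken before the dual score is chosen. When ties are kept, its minimizers have worst-case excess classification risk exactly $\delta(\gamma)$, for any number of classes. These are population results and do not dispute the experiments of Tao et al. The constants $C_{\gamma,K}$ and $C_\gamma$ come from compactness and are not explicit. We also leave open whether an unrestricted minimizer can separate two classes of equal posterior probability.

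## Appendix A. Proof of Theorem 1

Ranked predictions $P$ form a compact space, on which each loss is continuous with values in $[0,\infty]$. Tie-free predictions with positive coordinates are dense. Hence $H^\circ(\eta)=\min_P R(P,\eta)$, and $H^\circ$ is an infimum of finite linear functions of $\eta$. The regret $R(P,\eta)-H^\circ(\eta)$ is therefore jointly lower semicontinuous, and its zero set is compact.

Let $\Gamma(P)$ be the least loss outside position 1 minus the loss in position 1. It is continuous with values in $(-\infty,\infty]$. By Lemma 1, there is $c_1>0$ with $\Gamma>c_1$ on the zero set. On the compact set $\{\Gamma\le c_1\}$, the regret is therefore at least some $c_2>0$.

If $\Gamma(P)>c_1$ and the risk is finite, exchanging the predicted class with a most probable class lowers the risk by at least $c_1\Delta$. In all cases the regret is at least $\min(c_1,c_2)\Delta$. Taking expectations proves the theorem. ∎

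## Appendix B. Proof of Lemma 1

Write $\ell_i$ for the loss in position $i$. Suppose that some position $k>1$ has the least loss. Then $v_k>0$, so $0<\ell_i<\infty$ for $i\le k$. Also $w:=v_{k+1}<v_k$, since otherwise the last position at level $v_k$ would have a smaller loss. We keep all positions after $k$ fixed.

**Step 1: the mass needed for prescribed losses.** For $0\le z<1$ and $0<s\le\log(1/z)$, let $G(s,z)$ be the unique solution $x\in[z,1)$ of $F(x,z)=s$. By the implicit function theorem, $G$ is $C^1$ up to the boundary. With $g=x-z$,

$$-s\,\partial_sG=\frac1{I(x,g)},\qquad \partial_zG=\frac{\gamma}{(1-g)I(x,g)},\qquad I(x,g)=\frac\gamma{1-g}+\frac1{h(x)}.$$

Prescribe loss $s$ in position 1 and loss $t$ in position $k$, and keep the other losses. The required levels are

$$x_k=G(t,w),\qquad x_i=G(\ell_i,x_{i+1})\ \ (1<i<k),\qquad x_1=G(s,x_2).$$

Let $M(s,t)=\sum_{i\le k}x_i$. This is defined for $0<s\le\ell_1$ and $\ell_k\le t<\log(1/w)$, because downward induction gives $x_i\le v_i$ for $i\ge2$. Note that $\ell_1<\log(1/w)$, and that $(s,t)=(\ell_1,\ell_k)$ recovers the minimizer. We will prove

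$$-\frac{d}{dt}M(t,\ell_1)<-\frac d{dt}M(\ell_1,t)\qquad(\ell_k\le t\le\ell_1).\tag{1}$$

This gives a contradiction in both possible cases.

If $\ell_k<\ell_1$, we may assume, after an exchange, that a most probable class occupies position $k$. Integrating (1) gives $M(\ell_k,\ell_1)<M(\ell_1,\ell_k)$. So the classes in positions 1 and $k$ can trade places, with every class keeping its loss and some mass left over. Adding that mass to position 1 strictly lowers the risk.

If $\ell_k=\ell_1$, we may assume that a most probable class occupies position 1. The losses $(s,t)=(\ell_1-\varepsilon,\ell_1+\varepsilon)$ do not raise the risk, and by (1) they need less mass for small $\varepsilon>0$. The surplus again strictly lowers the risk.

**Step 2: the two derivatives.** Fix $t$. Let $x_i$ be the levels for $(\ell_1,t)$, whose sum is at most one. Put $x=x_k$ and $g=x-w$. Let $x'$ and $g'$ be the top level and top gap for $(t,\ell_1)$. By the chain rule, (1) reads

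$$I(x,g)<\chi\, I(x',g'),\qquad \chi=1+\phi_{k-1}+\phi_{k-1}\phi_{k-2}+\dots+\phi_{k-1}\cdots\phi_1,$$

where $\phi_i=y_i/(1+y_i)$ and $y_i=\gamma h(x_i)/(1-x_i+x_{i+1})$.

We claim that

$$h(v)\ge(1-v+z)h(z)\qquad(0<z\le v\le1-z).\tag{2}$$

Equality holds at $v=z$, so by concavity it suffices to show $h(1-z)/z\ge2h(z)$. The left side equals $1-\sum_{n\ge1}z^n/(n(n+1))$. It is concave, so on $[0,1/2]$ it lies above its chord $1-2(1-L)z$. This chord is the tangent to the concave function $2h$ at $1/2$, which proves (2).

Put $y=\gamma h(x)$ and $\phi=y/(1+y)$. By (2), $y_i\ge\gamma h(x_{i+1})$, so $\chi\ge1+\phi$.

If $k\ge3$, then $x\le1/3$ and $x\le x_{k-1}\le(1-x)/2$. Concavity gives $h(x_{k-1})\ge h(x)$: use $h(1/2)=h(1/4)$ when $x\le1/4$, and $h(3/8)>h(1/3)$ otherwise. Thus $\chi\ge1+\phi+\phi^2$ for $k\ge3$.

**Step 3: the comparison.** Set

$$\Lambda=\log(1/x),\qquad \kappa=\frac x{1-x}\le1,\qquad \omega=1-\kappa,\qquad \xi=\frac{h(x')}{h(x)}.$$

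Then

$$h(x)I(x,g)\le1+y+\kappa y,\qquad h(x)I(x',g')\ge y+1/\xi,\tag{3}$$

and the second inequality is strict if $g'>0$.

Both $(x,g)$ and $(x',g')$ give loss $t$. The level below $x'$ exceeds $w$, so $x'>x$ and hence $g'<g$. With $c=\gamma\log\frac{1-g'}{1-g}$, we have $0<c\le\gamma(\kappa-g')$ and

$$\log\xi=\Lambda(1-e^{-c})-c\le c(\Lambda-1).$$

Since $2x\Lambda<1$, we also have $\gamma\kappa(\Lambda-1)\le\gamma\kappa\Lambda(1-2x)=\omega y$. Therefore

$$\xi>1\quad\Longrightarrow\quad\Lambda>1\ \text{ and }\ \log\xi\le\omega y-\gamma g'(\Lambda-1).\tag{4}$$

*Case $k=2$.* The level below $x'$ is $G(\ell_1,w)\le x$, so $g'\ge x'-x>0$. If $\xi>1$, concavity of $h$ gives $\gamma g'(\Lambda-1)\ge y(\xi-1)$. Both $\log\xi$ and $\xi-1$ are at least $1-1/\xi$, so (4) yields $1/\xi\ge1-\omega\phi$. This also holds if $\xi\le1$. Using $\phi(1+\phi)\le y$,

$$\chi h(x)I(x',g')>(1+\phi)(1+y-\omega\phi)\ge1+2y-\omega y=1+y+\kappa y.$$

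*Case $k\ge3$.* By (4) and the inequality $e^{-z}\ge1-z+z^2/(2+z)$ for $z\ge0$,

$$y+1/\xi\ge y+e^{-\omega y}\ge1+\kappa y+\tfrac12\omega^2y\phi.$$

Since $1+\phi+\phi^2=1+y-y\phi^2$ and $\kappa+\omega^2/2\ge1/2$,

$$\chi h(x)I(x',g')-(1+y+\kappa y)\ge y\phi\big[(\kappa+\tfrac12\omega^2)(1+\phi)-\phi\big]>0.$$

In both cases (3) gives (1). ∎

## Appendix C. Proof of Theorem 2

Lemma 2 gives $0<\delta<1$.

**Parts (a) and (b).** Fix $\eta$ and a prediction $q$ of finite risk with $\Delta>\delta$. Let $b=\hat y$, and let $a$ be a most probable class. We seek a lower bound on $R(q,\eta)$, so by Lemma 3(1) we may assume that $b$ has the least loss under $q$.

Put $s=\delta(\Delta-\delta)/2$. Define $\eta_i'=\min(\eta_i,\eta_a-s)$ for $i\ne b$, and give the removed mass to $b$. Class $i$ loses at most $s\eta_i/\eta_a$, so the total removed is at most $s/\eta_a<s/\delta$. Hence $\eta'_a-\eta'_b>\delta$, and $a$ is still a most probable class.

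Choose a minimizer $q'$ for $\eta'$. By Lemma 3(2), after exchanging equally probable classes, we may assume that $a$ is in its top block. By Lemma 4, $b$ is not. Thus $\ell_b(q')-\ell_a(q')\ge D$. Every class $i$ that lost mass has $\eta'_i>\eta'_b$, and so $\ell_i(q')\le\ell_b(q')<\infty$. Therefore

$$\begin{aligned}R(q,\eta)&\ge R(q,\eta')\ge R(q',\eta')\\&=R(q',\eta)+\sum_{i:\eta_i>\eta_i'}(\eta_i-\eta'_i)\big(\ell_b(q')-\ell_i(q')\big)\ge H(\eta)+sD.\end{aligned}$$

Taking expectations gives $\mathbb E(\Delta-\delta)_+\le C_\gamma\mathcal E(q)$ with $C_\gamma=2/(\delta D)$. This implies (a). In (b), either $\Delta=0$ or $\Delta\ge\mu$, so $\Delta\le\frac\mu{\mu-\delta}(\Delta-\delta)_+$.

**Part (c).** By Lemma 3(2), minimizers are supported on the first two classes. Relative to the tie, any other such prediction changes the risk by $2^{-\gamma}(\eta_2B-\eta_1A)$ or $2^{-\gamma}(\eta_1B-\eta_2A)$. By the definition of $\rho$, both are nonnegative for $|t|\le\delta$ and positive for $|t|<\delta$.

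The posteriors with $t=\delta$ and $t=-\delta$ thus share a minimizer. Whichever label is assigned to it, one of them gives $\mathcal E=0$ and $\mathcal E_{01}\ge\delta$. Both have margin $\delta$. ∎

## Appendix D. Proof of Lemma 2

Write $p=-\log(1-\lambda)$, $r=\log(1+\lambda)$ and $s=(3/2)^\gamma$.

The focal function $f(v)=F(v,0)$ satisfies

$$f''(v)=(1-v)^{\gamma-2}\Big[\gamma(\gamma-1)\log\tfrac1v+2\gamma\tfrac{1-v}v+\big(\tfrac{1-v}v\big)^2\Big]>0,$$

because $\log(1/v)\le(1-v)/v$. Hence $A=L-4^\gamma f(\frac{1+\lambda}2)$ is strictly concave and increases from a negative value to $L$. Likewise $B=2^\gamma f(\frac{1-\lambda}2)-L$ is strictly convex and increases from $0$ to $\infty$.

On the interval $\{A>0\}$, the ratio $B/A$ diverges at both ends, and $B'A-BA'$ is strictly increasing. So $\lambda^*$ exists and is unique, and $\rho=B'(\lambda^*)/A'(\lambda^*)$.

**Part 1.** At $\lambda=1/2$ we have $A=\log\frac32$, $B=(2s-1)L$ and $B'/A'=sT(\gamma)$, where

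$$T(\gamma)=\frac{2+4\gamma L/3}{2/3+2\gamma\log(4/3)}$$

is decreasing. Thus $\lambda^*\le1/2$ exactly when $T(\gamma)\log\frac32-(2-1/s)L\ge0$. This expression decreases in $\gamma$. It exceeds $0.03$ at $\gamma=1$ and is below $-0.001$ at $\gamma=1.1$.

**Part 2.** For every $\lambda$,

$$r\le\frac p{1+p},\qquad B\ge p+\gamma r(L+p),\qquad A\le r-\gamma(L-p)(L-r).\tag{5}$$

The last two follow from $e^z\ge1+z$. The first says $2-e^{-p}\le e^{p/(1+p)}$. Equality holds at $p=0$, and the derivatives are ordered because $2\log(1+p)\le p+p/(1+p)$.

Take $\lambda=\lambda^*\le1/2$, so that $p\le L$. Put

$$u=\sqrt\gamma,\quad \rho_0=(1+Lu)^2,\quad Z=1+(1-L)\rho_0,\quad J=(2-L)\rho_0-1-L.$$

The lower bound for $B-\rho_0A$ from (5) is affine in $r$, with coefficient at most $2\gamma L-\rho_0<0$. Replacing $r$ by $p/(1+p)$ gives

$$(1+p)(B-\rho_0A)\ge(1+u^2Z)p^2-Lu\,[2(1+Lu)+uJ]\,p+\rho_0L^2u^2.$$

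The discriminant of this quadratic in $p$ is $-L^2u^3Q$, where $Q=4u\rho_0Z-4(1+Lu)J-uJ^2$. Expanding and rounding the coefficients down,

$$Q\ge1.54-1.10u+2.81u^2+0.92u^3-0.65u^4-0.12u^5>0\qquad(0\le u\le1).$$

Hence $\rho\ge\rho_0$.

**Part 3.** Suppose $\lambda^*>1/2$. For $\gamma\le3$, monotonicity of $B'/A'$ gives $\rho\ge sT(3)>1.7s$. For $\gamma\ge3$, we have $\rho\ge B(1/2)/L=2s-1\ge1.7s$.

Suppose $\lambda^*\le1/2$. At a fixed $\lambda\le1/2$, $B$ increases with $\gamma$ and $A$ does not. So $\rho$ is at least its value at $\gamma=1$. Thus $\rho\ge(1+L)^2>1.7(3/2)^{1.1}>1.7s$.

**Asymptotics.** The choice $\lambda=L\sqrt\gamma$ gives $\rho\le1+2L\sqrt\gamma+O(\gamma)$ as $\gamma\to0$. The choice $\lambda=1/2$ gives $\rho=O(s)$. These match parts 2 and 3. ∎

## Appendix E. Proof of Lemma 3

**Part 1.** We pool adjacent violators, as in isotonic regression (Ayer et al., 1955). Suppose two adjacent blocks have positive levels and the upper loss is at least the lower loss. Replace all their coordinates by their mean. The common loss is then strictly below both old losses, and no other loss increases. After finitely many such steps the losses increase strictly downward, and the top block contains the original one.

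**Part 2.** Each $d_i$ is lower semicontinuous in $q$, since strict inequalities persist under small perturbations. Hence $R(\cdot,\eta)$ is lower semicontinuous and has a minimizer.

Finite risk forces $q_i>0$ when $\eta_i>0$. If classes with $\eta_i=0$ carry mass, remove it and divide it equally within the highest remaining block. No remaining dual score increases, so the risk strictly decreases. The supports therefore agree.

Any pooling step would now strictly lower the risk, so the losses increase strictly downward. Exchanging two coordinates gives the order statement.

**Part 3.** Let $a$ be a most probable class in the top block, whose level is $v$. Compare $q$ with $(q+e_a)/2$, where $e_a$ is the $a$-th unit vector. The new loss of $a$ is at most $L$. For another class with $q_i>0$ and gap $g_i$, the new loss is at most

$$L+\log(1/q_i)\le L+\ell_i(q)+(1+\gamma)g_i\log(1/q_i)\le\ell_i(q)+2+\gamma.$$

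Optimality gives $\delta F(v,0)\le\eta_a\ell_a(q)\le2+\gamma$. Thus $v\ge v_0$ for some $v_0=v_0(\gamma)>0$.

Suppose the claim fails along a sequence of minimizers, with $K$ allowed to vary. Their first two blocks have levels $v>w>0$ and losses satisfying $\ell^{(2)}-\ell^{(1)}\to0$. These blocks contain at most $1/w$ classes, so pooling them gives a level at least $w(1+v-w)$. Since $w\le1/2$, the pooled loss is at most

$$\ell^{(2)}-2^{-\gamma}\log(1+v-w).$$

By optimality it is at least $\ell^{(1)}$. Hence $v-w\to0$.

Pass to a subsequence along which the first $\lceil2/v_0\rceil$ block levels, padded with zeros, converge. The first two tend to the same $x\in[v_0,1/2]$, and the last is at most $v_0/2$. The last block whose level tends to $x$ has a positive limiting gap. Its loss therefore tends to a value below $\log(1/x)=\lim\ell^{(1)}$. This contradicts part 2. ∎

## Appendix F. Proof of Lemma 4

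Let the top block have $m\ge2$ classes, level $v\le1/m$, dual score $w$, gap $g=v-w$, and posterior mass $S$. Let $t$ be the difference between its largest and smallest posterior probabilities. We must show $t\le\delta$.

Put $\Lambda=\log(1/v)$ and $\kappa=v/(1-v)$. We use three elementary facts. First, $h\le1/e$. Second, $\kappa\Lambda=h(v)/(1-v)$ increases in $v$, by concavity of $h$. Third, $h(v)\ge h(1-v)$ on $[0,1/2]$, because the difference is concave there and vanishes at both ends.

### F.1 A splitting inequality

Select $\pi m$ classes of the block, with $0<\pi<1$, and let their posterior mass be $MS$. For $0<z\le1$, put $x=1-\pi z$ and $y=1+(1-\pi)z$. We claim that

$$M A_\pi\le(1-M)B_\pi,\tag{6}$$

where

$$A_\pi=\Lambda-(1+\kappa(1-z))^\gamma(\Lambda-\log y),\qquad B_\pi=(1+\kappa\pi z)^\gamma(\Lambda-\log x)-\Lambda>0.$$

Divide all losses by $(1-g)^\gamma$, and let $\varepsilon=\pi zv$.

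If $\varepsilon<g$, move the selected classes to level $vy$ and the rest of the block to level $vx$. Their normalized weights are $(\frac{1-vz}{1-g})^\gamma$ and $(1+\frac\varepsilon{1-g})^\gamma$. Neither decreases when $g$ is replaced by $v$, and all other losses are unchanged. Optimality gives (6).

If $\varepsilon\ge g$, make only the fraction $\tau=g/\varepsilon$ of this move. The unselected classes join the block at level $w>0$, whose loss does not change. The selected classes have gap $g/\pi\ge g$, so their normalized loss falls by at least

$$\log(1+\tau(y-1))\ge\tau\log y\ge\tau A_\pi.$$

The unselected classes have normalized loss at most $\psi(g)$, where $\psi(c)=(1-c)^{-\gamma}\log\frac1{v-c}$. This function is convex, with $\psi(0)=\Lambda$ and $\psi(\varepsilon)\le\Lambda+B_\pi$. So their normalized loss rises by at most $\tau B_\pi$, and (6) follows again.

For $m\ge3$ we use two selections. The first is a most probable class of the block, with $\pi=1/m$ and share $M_1$. The second is all but a least probable class, with $\pi=1-1/m$ and share $M_2$. Then

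$$t\le M_1+M_2-1.\tag{7}$$

### F.2 The case $m\ge3$ and $\gamma\ge3/5$

Let $\nu=\gamma/2$ for $\gamma\le1$, and $\nu=(3/2)^\gamma-1$ for $\gamma\ge1$. Then $(1+c)^\gamma-1\le2\nu c$ for $c\in[0,1/2]$. Taking $z=1$ in (6) and using $v\le1/m$,

$$\frac1{1-M}\le1+\frac{\log\frac1{1-\pi}+\frac{2\nu\pi}{m-1}\log\frac m{1-\pi}}{\log(2-\pi)}.$$

For $\pi=1/m$ the right side decreases in $m$. So for $m\ge4$,

$$\frac1{1-t}\le\frac1{1-M_1}\le1.52+0.5\nu.\tag{8}$$

For $m=3$ we get $\frac1{1-M_1}\le1.8+0.99\nu$ and $\frac1{1-M_2}\le4.82+5.1\nu$. By (7) and the Cauchy–Schwarz inequality,

$$\frac1{1-t}\le\frac{(4/5)^2}{1-M_1}+\frac{(1/5)^2}{1-M_2}\le1.35+0.85\nu.\tag{9}$$

Compare these with $\frac1{1-\delta}=\frac{\rho+1}2$ using Lemma 2. For $\gamma\ge1$, this is at least $1.35+0.85\nu$, and $\nu\ge1/2$. For $3/5\le\gamma\le1$, it is at least $1.536+0.48\nu$, and $\nu\le1/2$. In both ranges it dominates the right sides of (8) and (9), so $t\le\delta$.

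### F.3 The case $m\ge3$ and $\gamma\le3/5$

Put $u=\sqrt\gamma$. For either selection $M\ge\pi$, and we bound $M-\pi$. Write $M=\pi+\pi(1-\pi)z_0$, assume $z_0>0$, and take $z=\min(z_0,1)$.

Inequality (6) remains true when $M$ is decreased, so it holds with $M$ replaced by $\pi y$. Then $1-M$ becomes $(1-\pi)x$. Using $(1+c)^\gamma\le1+\gamma c$,

$$\pi y\log y+(1-\pi)x\log x\le\frac{\gamma\pi}{1-v}\big[(1-z)h(vy)+(1-\pi)z\,h(vx)\big]\le\frac{\gamma\pi m(1-\pi z)}{e(m-1)}.$$

The left side is a binary relative entropy. With $\varepsilon=\pi(1-\pi)z$, its integral form and Jensen's inequality give a bound used by Massart (1990):

$$\int_0^\varepsilon\frac{(\varepsilon-c)\,dc}{(\pi+c)(1-\pi-c)}\ge\frac{\varepsilon^2}{2(\pi+\varepsilon/3)(1-\pi-\varepsilon/3)}.$$

Therefore

$$z^2\le a^2u^2(1-\pi z)\Big(1+\frac{(1-\pi)z}3\Big)\Big(1-\frac{\pi z}3\Big),\qquad a^2=\frac{2m}{e(m-1)(1-\pi)}.\tag{10}$$

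At $z=1$ the right side is at most $4\gamma/e<1$. Hence $z=z_0<1$. The product of the three factors in (10) is at most

$$(1-\pi z)\Big(1+\frac{(1-2\pi)z}3\Big)\le\Big(1-\frac{5\pi-1}6z\Big)^2.$$

For $\pi\ge1/5$ it follows that

$$M-\pi\le\frac{\pi(1-\pi)au}{1+(5\pi-1)au/6}.$$

For $\pi=1-1/m$, the numerator decreases and the denominator increases in $m$. Evaluating at $m=3$ gives $M_2-(1-\frac1m)\le\frac{0.405u}{1+0.7u}$.

For $m=3$ and $\pi=1/3$, we get $M_1-\frac1m\le\frac{0.286u}{1+0.14u}$. This also holds for $m\ge4$, since bounding the product in (10) by $4/3$ gives $M_1-\frac1m\le u/4$. By (7),

$$t\le\frac{0.286u}{1+0.14u}+\frac{0.405u}{1+0.7u}\le\frac{0.691u}{1+0.42u}.$$

The last inequality reduces to $0.286(1+0.7u)\le0.405(1+0.14u)$, which holds for $u\le0.8$. Finally, Lemma 2(2) and $u^2\le3/5$ give

$$\delta\ge\frac{Lu}{1+Lu\frac{1+Lu}{2+Lu}}\ge\frac{Lu}{1+0.42u}\ge t.$$

### F.4 The case $m=2$ and $\lambda^*>1/2$

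From now on the block is $\{a,b\}$ with $\eta_a-\eta_b=t$. We write $\lambda=\lambda^*$ and evaluate $A$, $B$ and the quantities $p,r$ of Appendix D there.

In this case $\gamma>1$. Raise $q_a$ and lower $q_b$ by $\lambda g$. Put $k=g/(1-g)$ and $\theta=gL/(v\Lambda)$. Since $\kappa\Lambda\le L\le\Lambda$, we have $0<k\le\theta\le1$. By concavity of the logarithm, the two losses are multiplied by at most

$$\alpha=(1-k(2\lambda-1))^\gamma(1-\theta r/L)<1,\qquad \beta=(1+k\lambda)^\gamma(1+\theta p/L).$$

Let $\Phi(k,\theta)=\rho\alpha+\beta$. Then $\Phi(0,0)=\Phi(1,1)=\rho+1$. On the diagonal, each of $\alpha$ and $\beta$ is a product of nonnegative convex functions that are monotone in the same direction. So $\Phi$ is convex there, and $\Phi(\theta,\theta)\le\rho+1$.

Next, $\Phi(0,\theta)\le\rho+1$, because $p\le\rho r$. Indeed, for $\lambda\le2/3$ we have $p/r\le\log3/\log\frac53<2.2<\rho$. For $\lambda\ge2/3$ we have $\rho\ge B/L\ge(1+\lambda)p/L$ and $(1+\lambda)r>L$.

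Since $\Phi$ is convex in $k$, it follows that $\beta-1\le\rho(1-\alpha)$. Optimality gives $\eta_a(1-\alpha)\le\eta_b(\beta-1)$. Hence $\eta_a\le\rho\eta_b$, and $t\le S\delta\le\delta$.

### F.5 The case $m=2$ and $\lambda^*\le1/2$

Here $\gamma<1.1$. Now put $\theta=L/\Lambda\le1$.

The product $\log\frac1v\log\frac1{1-v}$ has derivative $\frac{h(v)-h(1-v)}{v(1-v)}\ge0$ on $(0,1/2]$, so it is at most $L^2$. Equivalently, $1+\kappa\le2^\theta$. For $c\in[0,1]$, concavity gives $1+\kappa c\le(1+c)^\theta$, and hence

$$(1+\kappa c)^\gamma-1\le\theta\big((1+c)^\gamma-1\big).\tag{11}$$

Apply (6) with $\pi=1/2$ and $z=2\lambda$, and put $E=(2-2\lambda)^\gamma-1\ge0$. By (11), $B_{1/2}\le B$ and $A_{1/2}\ge A-(1-\theta)Er$. Since $\delta=\frac{B-A}{B+A}$,

$$\frac{A+B}2\,(t-S\delta)=\eta_aA-\eta_bB\le\eta_a(1-\theta)Er.\tag{12}$$

We will show that

$$\eta_a(1-\theta)\le1.85\,(1-S),\qquad 3.7\,Er\le B-A.\tag{13}$$

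Together with (12), these give $t-S\delta\le(1-S)\delta$, as required.

**First inequality of (13).** Taking $z=1$ in (6) and using (11) gives $\eta_a/\eta_b\le B(1/2)/A(1/2)<4$. Thus $\eta_a\le0.8S$.

There is nothing more to prove if $v=1/2$. Otherwise, multiply all lower coordinates by $1-\varepsilon$ and add $\varepsilon(1-2v)/2$ to both $q_a$ and $q_b$. This preserves the blocks. At $\varepsilon=0$, the top loss falls at rate at least

$$\frac{1-2v}{2v}\Big[(1-g)^\gamma+\gamma h(v)(1-g)^{\gamma-1}\Big].$$

The bracket decreases in $g$, because $1-g\ge1/2>h(v)$. Setting $g=v$ and using $h(v)\ge h(1-v)$ bounds it below by $e^{-c}(1+c)$, where $c=\gamma\log\frac1{1-v}\le1.1L$. So the bracket is at least $0.82$.

A lower class with positive score has a gap $d\le1/3$. Its loss rises at rate at most

$$(1-d)^\gamma\Big(1+\frac{\gamma h(d)}{1-d}\Big)\le\exp\Big(\gamma\,\frac{h(d)-h(1-d)}{1-d}\Big)\le e^{0.224\gamma}\le1.28.$$

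Here we used the tangent bound $h(d)\le d/2+e^{-3/2}$ and the chord bound $h(1-d)\ge0.81d$ on $[0,1/3]$.

Optimality now gives $0.82\,S\,\frac{1-2v}{2v}\le1.28(1-S)$. Since $\frac{1-2v}{2v}\ge\Lambda-L\ge L(1-\theta)$,

$$\eta_a(1-\theta)\le\frac{0.8\cdot1.28}{0.82L}(1-S)\le1.85(1-S).$$

**Second inequality of (13).** We have $A=r-E(L-r)$. By (5),

$$B-A\ge pr+\gamma r(L+p)+E(L-r).$$

It suffices to prove $(4.7r-L)E\le pr+\gamma r(L+p)$, and we may assume $4.7r>L$.

We have $E\le1.04\gamma(1-2\lambda)$. This follows from concavity for $\gamma\le1$, and from convexity and $2^\gamma-1\le1.04\gamma$ for $1\le\gamma\le1.1$. Divide by $\gamma r$, and use $r\le\lambda\le p$ and $1/\gamma\ge0.9$. It remains to check

$$1.04(1-2\lambda)(4.7-L/\lambda)\le L+1.9\lambda.$$

The right side minus the left side is at least

$$11.67\lambda+\frac{0.72}\lambda-5.64\ge2\sqrt{11.67\cdot0.72}-5.64>0.$$

This proves (13) and completes the proof. ∎
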